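# Group Network Inference for Large Groups: The Exact Range of SIMPLE-RC and the Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether $m$ given nodes of a network have similar membership profiles is a basic question of local network inference. The SIMPLE-RC test of Fan, Fan, Lv and Yang (2022) answers it through a Gumbel limit. With $n$ nodes and expected degrees of order $q^2$, their theorem requires $q^2\gg(\log n)^8$, a signal-to-noise ratio $\gg\log n$, and $m\ll q$. For bounded rank and delocalized eigenvectors, we prove the same limit for the same statistic when $q^2\gtrsim\log n$, the signal-to-noise ratio is $\gg\sqrt{\log m}$, and $\log m\ll q$. The last condition is sharp. We also find the limit law of the maximum over all pairs, which they left open. We then construct a data-driven test that allows degree heterogeneity and has a Gumbel null limit whenever $\log m\ll q^2$, with no condition on the spectrum. It detects alternatives at chi-square distance $(2+\gamma)\log m$ for every $\gamma>0$. No test can improve the constant $2$ or the range $\log m\ll q^2$.

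**Keywords:** network inference, group testing, random coupling, moderate deviations, minimax detection.

## 1. Introduction

Much of network analysis concerns global features, such as the communities or their number. Applications also raise local questions about a few nodes of interest. The SIMPLE test [2] decides whether two nodes have the same membership profile. Fan, Fan, Lv and Yang [1] extended it to a group of $m$ nodes and to a non-sharp null. Their SIMPLE-RC statistic pairs the nodes at random and takes the largest pairwise statistic, and their main theorem gives it a Gumbel null limit.

That theorem requires $m$ to be below the square root of the degree. In a network with polylogarithmic degrees, it therefore covers only groups of polylogarithmic size. It also leaves open whether its sparsity, signal and separation conditions are needed, either for SIMPLE-RC or for the testing problem itself.

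This paper addresses both questions. The table summarizes the results for bounded rank and delocalized eigenvectors, with $q^2$ the order of the degrees.

| | Result of [1] | Same statistic (Theorem 1) | New statistic (Theorems 4, 5) |
|---|---|---|---|
| Group size | $m\ll q$ | $\log m\ll q$ | $\log m\ll q^2$ |
| Further condition on $q^2$ | $\gg(\log n)^8$ | $\gtrsim\log n$ | none |
| Signal-to-noise ratio | $\gg\log n$ | $\gg\sqrt{\log m}$ | none |
| Eigengaps | required | required | none |
| Standardized separation | $\gg\sqrt{\log n}$ | $\gg\sqrt{\log m}$ | $\sqrt{(2+\gamma)\log m}$ |

The admissible group size for SIMPLE-RC thus grows exponentially, and it cannot grow further: when $\log m\asymp q$, the test can exceed its nominal level (Theorem 2). We also show that the maximum over all pairs has a limit law under the conditions of [1] (Theorem 3).

To pass the barrier $\log m\asymp q$, we replace each node's single partner by a random reference set, and the quadratic form by a likelihood ratio martingale. The resulting test needs neither the number of communities nor a covariance matrix as input. Theorem 6 shows that its range and its detection constant are optimal among all tests.

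Section 2 sets up the model, and Section 3 states the results. Section 4 describes the proofs and related works. Complete proofs are in the Supplementary Material.

## 2. Model setting

Let $X$ be the adjacency matrix of an undirected graph on $[n]$ whose edges are independent with probabilities $h_{il}$. Self loops may be present, or the diagonal of $X$ may be set to zero. Write $H=(h_{il})$ and $W=X-H$, with rows $h_i$ and $W_i$, and put $\sigma_{il}^2=h_{il}(1-h_{il})$.

In the degree-corrected mixed membership (DCMM) model, $H$ has rank $K$ and
$$H=\Theta\Pi P\Pi^T\Theta=VDV^T .$$
Here $\Theta=\mathrm{diag}(\vartheta_i)$, the rows $\pi_i$ of $\Pi$ are probability vectors, and $D=\mathrm{diag}(d_k)$ with $|d_1|\ge\dots\ge|d_K|>0=d_{K+1}$. The columns $v_k$ of $V$ are orthonormal. As in [1], we assume throughout that $\vartheta_i^2\asymp\theta\le1$ and $h_{il}\le C\theta$. The mixed membership (MM) model is the case $\Theta^2=\theta I$. The eigenpairs $(\hat d_k,\hat v_k)$ of $X$ are ordered in the same way, with $\hat v_k^Tv_k\ge0$.

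Fix a group $\mathcal M\subset[n]$ of size $m\to\infty$, and set
$$q=\sqrt{n\theta},\qquad L=\log m .$$
The hypotheses of [1] are
$$H_0:\ \max_{i,j\in\mathcal M}\|\pi_i-\pi_j\|\le c_{1n},\qquad H_a:\ \max_{i,j\in\mathcal M}\lambda_{\min}^{1/2}\{(\pi_i,\pi_j)^T(\pi_i,\pi_j)\}>c_{2n},$$
with $c_{1n},c_{2n}\to0$. We work with the standardized distances
$$\zeta=\theta^{-1/2}\max_{i,j\in\mathcal M}\|h_i-h_j\|,\qquad \eta=\theta^{-1/2}\max_{i,j\in\mathcal M}\min_{a\in\mathbb R}\|h_i-ah_j\| .$$

Whenever $c_{1n}$ or $c_{2n}$ appears, $P$ is taken positive definite, as in [1]. Then $h_i=\vartheta_i\Theta\Pi P\pi_i$, and $\Theta\Pi P^{1/2}$ has singular values $\sqrt{d_k}$. Hence
$$\eta\lesssim c_{1n}\sqrt{d_1\lambda_1(P)}\ \text{ under }H_0,\qquad \eta\gtrsim c_{2n}\sqrt{d_K\lambda_K(P)}\ \text{ under }H_a. \tag{1}$$
In the MM model, (1) also holds for $\zeta$.

We write $A(l)$ for the $l$th row of $A$, and $V_r,\hat V_r,D_r$ for the parts corresponding to the first $r$ eigenvalues. The norm $\|\cdot\|$ is Euclidean or spectral, and $O(\cdot)$, $o(\cdot)$ for vectors and matrices refer to it. The product $\circ$, quotients and square roots of vectors are entrywise. Constants $c,C$ do not depend on $n$. Finally, $\mathcal G(x)=\exp(-e^{-x})$.

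## 3. Group network inference for large groups

### 3.1. SIMPLE-RC without degree heterogeneity

Consider the MM model with $m$ even, and fix the number $r$ of eigenvectors used ($K_0$ in [1]). Let $\Gamma_{ij}=\mathrm{cov}\{V_r^T(W_i-W_j)\}$. Let $\mathcal P$ be a uniform perfect matching of $\mathcal M$, independent of $X$. The statistic of [1] is
$$T=\max_{\{i,j\}\in\mathcal P}T_{ij},\qquad T_{ij}=\big\|\Gamma_{ij}^{-1/2}D_r\{\hat V_r(i)-\hat V_r(j)\}\big\|^2,$$
with centering $b_m=2\log\frac m2+(r-2)\log\log\frac m2-2\log\Gamma(\frac r2)$. Put $\mu=\sqrt{Kn}\,\|V\|_{\max}$. Both $K$ and $\mu$ may diverge.

**Condition 1.**

1. (Sparsity) $q^2\ge c\log n$.
2. (Eigengap) $|d_k|\ge(1+c)|d_{k+1}|$ for $k\le r$.
3. (Covariance) The eigenvalues of $\Gamma_{ij}/\theta$ lie in $[c,C]$ for $i\ne j\in\mathcal M$.
4. (Signal) $|d_r|\gg\mu q\sqrt L$.

**Theorem 1.** *Assume Condition 1 and $\mu\log m\ll q$.*

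*(a) If $\zeta\ll L^{-1/2}$, in particular under $H_0$ with $c_{1n}\ll\{d_1\lambda_1(P)L\}^{-1/2}$, then*
$$\sup_x\big|\mathbb P\{(T-b_m)/2\le x\}-\mathcal G(x)\big|\to0 .$$

*(b) Suppose that $\max_{i,j\in\mathcal M}\|V_r^T(h_i-h_j)\|\ge c\sqrt\theta\,\zeta$. If $\zeta\gg\sqrt L$, in particular under $H_a$ with $c_{2n}\gg\{L/(d_K\lambda_K(P))\}^{1/2}$, then $T-b_m\to\infty$ in probability.*

For deterministic $K_0$, this contains Theorems 2 and 3 of [1]. Their assumptions imply $\mu(\log n)^{3/2}\ll q$ and $|d_r|\gg\mu q\sqrt{\log n}$, and the first assumption in (b) is also theirs. Their two restrictions on the group, namely $m\ll\sqrt\theta/\|V_r\|_{\max}$ and $\sum_{l\in\mathcal M}v_k(l)^2\ll(\log n)^{-2}$, are removed. For bounded $\mu$ and $q^2\gg(\log n)^2$, every $m\le n$ is allowed.

### 3.2. Sharpness, and the maximum over all pairs

**Theorem 2.** *Take two communities of $n/2$ pure nodes, $P=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$ and $r=2$. Let $\mathcal M$ be the first community, and let $L/q\to\tau\in(0,\infty)$. Then Condition 1 holds with $\mu=\sqrt2$ and $\zeta=0$, but*
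$$\mathbb P\{(T-b_m)/2\le x\}\to\mathcal G(x)^{A_\tau},\qquad A_\tau=\frac1{2\pi}\int_0^{2\pi}e^{\tau^2(\cos^4\varphi+2\sin^4\varphi)/6}\,d\varphi>1 .$$

The nominal level $\alpha$ therefore becomes $1-(1-\alpha)^{A_\tau}$, which tends to one as $\tau\to\infty$.

Random coupling was introduced in [1] because it was unclear whether $T^{\rm all}=\max_{i\ne j\in\mathcal M}T_{ij}$ has a limit law. The hypotheses of the next theorem follow from those of [1, Theorem 2].

**Theorem 3.** *In the setting of Theorem 1(a), let $r\ge2$, $\mu L^{3/2}\ll q$, $|d_r|\gg qL$ and $\sum_{l\in\mathcal M}\|V_r(l)\|^2\ll L^{-2}$. Then $(T^{\rm all}-b_m^{\rm all})/2$ converges in law to $\mathcal G$, where*
$$b_m^{\rm all}=4L+(r-3)\log L+2\log\log L+2\log\frac{(r-1)2^{(r-7)/2}}{\sqrt\pi\,\Gamma(r/2)} .$$

### 3.3. A data-driven test under degree heterogeneity

We now turn to the DCMM model. Let $N_i=\sum_lh_{il}$ and $\bar\theta=n^{-2}\sum_{i,l}h_{il}$.

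**Condition 2.** $\log m\ll q^2$, $\bar\theta\ge c\theta$, and $N_i\ge cq^2$ for $i\in\mathcal M$.

The assumptions of [1, Theorems 7 and 8] imply this condition. They give $\sqrt n\,\theta\lesssim d_1v_1(i)\le\|h_i\|\lesssim\sqrt{\theta N_i}$ for every $i$.

Fix a small constant $\kappa>0$ and put $\epsilon=L^{-1/4}/4$. The test has three steps, and undefined quantities are set to zero.

*Step 1 (splitting).* Put each node in an anchor set $\mathcal A$ independently with probability $\epsilon$. Put each remaining node of $\mathcal M$ in a reference set $\mathcal R$ independently with probability $\epsilon$. Let $\mathcal J=[n]\setminus(\mathcal A\cup\mathcal R)$ and $\mathcal I=\mathcal M\cap\mathcal J$. Let $\hat\theta$ be the edge density inside $\mathcal A$, and set $\hat q^2=n\hat\theta$ and $\delta=(L/\hat q^2)^{1/4}$.

*Step 2 (weights).* From the graph induced on $\mathcal A$, delete all loops and all edges at nodes of degree above $\sqrt\epsilon\,\hat q^2$. Call its adjacency matrix $\tilde X$, with eigenpairs $(\tilde d_k,\tilde v_k)$. For $i\notin\mathcal A$, define
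$$G=\sum_{|\tilde d_k|>\hat q}\tilde d_k^{-1}\tilde v_k\tilde v_k^T,\qquad \tilde h_i=X_{\mathcal J\mathcal A}GX_{\mathcal Ai},\qquad \tilde s_{il}=\max\{\tilde h_{il}(1-\tilde h_{il}),\kappa\hat\theta\}.$$
Let $\tilde g$ be the average of $\tilde h_j$ over $j\in\mathcal R$. For $i\in\mathcal I$, let $\tilde z_i$ be the component of $\tilde h_i/\sqrt{\tilde s_i}$ orthogonal to $\tilde g/\sqrt{\tilde s_i}$. Let $f_i\in\mathbb R^{\mathcal J}$ be the vector $\sqrt{2L}\,\tilde z_i/(\|\tilde z_i\|\sqrt{\tilde s_i})$ with its entries clipped to $[-\delta,\delta]$.

*Step 3 (statistic).* For $l\in\mathcal J$, let $y_l=|\mathcal R|^{-1}\sum_{j\in\mathcal R}X_{jl}$. Put
$$u_i=f_i-\frac{\langle f_i,y\rangle}{\langle\mathbf 1,y\rangle}\mathbf 1,\qquad \hat a_i=\frac{\sum_{l\in\mathcal J}X_{il}}{\langle\mathbf 1,y\rangle}.$$
Draw independent uniform variables $(t_l)_{l\in\mathcal J}$ and $(U_i)_{i\in\mathcal I}$ on $[0,1]$, and define
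$$M_i(t)=\prod_{l:\,t_l\le t}\{1+u_{il}(X_{il}-\hat a_iy_l)\},\qquad \mathcal T=\max_{i\in\mathcal I}\log\max\Big\{\sup_{t\le1}M_i(t),\frac{M_i(1)}{U_i}\Big\}-\log|\mathcal I| .$$

The behavior of $\mathcal T$ is governed by a chi-square distance from the group average $\bar h=m^{-1}\sum_{j\in\mathcal M}h_j$:
$$\rho^2=\max_{i\in\mathcal M}\min_{a\in\mathbb R}\sum_{l=1}^n\frac{(h_{il}-a\bar h_l)^2}{s_{il}},\qquad s_{il}=\max\{\sigma_{il}^2,\kappa\bar\theta\}. \tag{2}$$
Lemma 3 below shows that $\rho\asymp\eta$, so (1) holds for $\rho$.

**Theorem 4.** *Under Condition 2, there is a random variable $\mathcal T^*$ converging in law to $\mathcal G$ such that, with probability tending to one,*
$$|\mathcal T-\mathcal T^*|\le C\rho\sqrt L+o(1).$$
*In particular, $\mathcal T$ converges in law to $\mathcal G$ under $H_0$ if $c_{1n}\ll\{d_1\lambda_1(P)L\}^{-1/2}$.*

This theorem places no condition on $K$, the eigenvalues or the eigenvectors. The degrees may be far below $\log n$.

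**Theorem 5.** *Assume Condition 2, $\|(\Pi^T\Pi)^{-1}\|\lesssim K/n$ and $K\sqrt L\ll q$. If $\rho^2\ge2L$ and $\rho^2\gg K\sqrt L$, then*
$$\mathcal T\ge\{1-o_P(1)\}\,\rho\sqrt{2L}-2L .$$
*In particular, let $K\ll\sqrt L$ and $\rho^2\ge(2+\gamma)\log m$ for a constant $\gamma>0$. Then the test that rejects when $\mathcal T>\mathcal G^{-1}(1-\alpha)$ has power tending to one.*

**Remark 1.** Let $K$ be fixed, assume $\|(\Pi^T\Pi)^{-1}\|\lesssim1/n$, and reject when $\mathcal T>L$. By (1) and Theorems 4 and 5, both error probabilities vanish provided that
$$c_{1n}\le c\{L/(d_1\lambda_1(P))\}^{1/2},\qquad c_{2n}\ge C\{L/(d_K\lambda_K(P))\}^{1/2}.$$
For well-conditioned models, a bounded ratio $c_{2n}/c_{1n}$ therefore suffices. In [1] this ratio must be $\gg\log n$.

**Remark 2.** The variables $U_i$ only make the level exact. Setting $U_i=1$ gives a conservative test for which Theorem 5 still holds.

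### 3.4. Lower bounds

Call alternatives $(\mathbb P_i)_{i\in\mathcal M}$ *undetectable* from $\mathbb P_0$ if every sequence of tests, randomized or not, satisfies $\min_i\mathbb P_i(\text{reject})\le\mathbb P_0(\text{reject})+o(1)$.

**Theorem 6.** *(a) Fix $K\ge2$. Let $\mathbb P_0$ be any DCMM model satisfying Condition 2, $\|(\Pi^T\Pi)^{-1}\|\lesssim1/n$ and $|d_2|\gg q\sqrt L$. Suppose that all $i\in\mathcal M$ share a profile $\pi_0$ with entries at least $c$, and satisfy $\min_l\sigma_{il}^2\ge\kappa\bar\theta$. Then for each $\gamma\in(0,2)$ there are undetectable DCMM alternatives $\mathbb P_i$, each changing only $(\vartheta_i,\pi_i)$, with $\rho^2\ge(2-\gamma-o(1))\log m$.*

*(b) Let $\mathbb P_0$ be the MM model with two communities of $n/2$ pure nodes and $P=\frac14\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}$, where $0<\lambda=\lambda_n\le\frac12$. Let $\mathcal M$ lie in the first community. If $c_{2n}\to0$ and $c_{2n}^2d_2\lambda_2(P)\le cL$ for a small absolute constant $c$, then $H_a$ contains undetectable alternatives.*

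Part (a) shows that the constant $2$ in Theorem 5 is exact around every such null model. Part (b) shows that the rate for $c_{2n}$ in Theorem 1(b) and Remark 1 is optimal.

In the example of part (b), $d_2\lambda_2(P)=2d_2^2/q^2\le q^2$. So if $d_2\lesssim q\sqrt{\log m}$, or if $q^2\lesssim\log m$, no test has nontrivial worst-case power for any $c_{2n}\to0$.

## 4. Roadmap of proofs and related works

The restriction $m\ll q$ in [1] comes from adding up $m/2$ Berry–Esseen errors. We control the relative error of the tail instead (Lemma 2). Under the null, coupling cancels the third cumulants. The first correction to the exponent is then of order $L^2/q^2$, which explains both Theorem 1 and Theorem 2.

Two further steps weaken the other conditions. A moment bound for powers of $W$ replaces the local laws of [1] and works at logarithmic degree. The second-order term in the eigenvector expansion is not negligible under our signal condition, but after deleting finitely many nodes it becomes part of a sum of independent vectors. Factorial moments involve only finitely many nodes at a time, so the group may be the whole network.

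For $\mathcal T$, the weights use only edges that touch $\mathcal A\cup\mathcal R$, and the martingales use only edges inside $\mathcal J$. Calibration thus holds however poor the weights are. Power requires accurate weights at just one node, and only in Euclidean norm.

The closest work is [1]. Among related results, Du and Tang [3] and Xie [4] test a single pair of latent positions, and [4] gains power through an efficient one-step estimator. Bhattacharya, Fan and Hou [5] bootstrap maxima for ranking memberships in denser networks. Fan, Fan, Lv, Yang and Yu [6] extend the expansions of [1] to Laplacians. Chang and Cape [7] obtain a Gumbel limit for the largest row error of singular vectors, under Gaussian noise and a signal-to-noise ratio $\gg\log n$. To our knowledge, no earlier work gives the range of validity or the detection boundary for the group problem.

Several ingredients are borrowed:

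- Lemma 2 is a multivariate Cramér-type theorem, proved by the classical device of mixing exponential tilts.
- Theorem 3 reduces to the law of the diameter of a Gaussian sample, due to Matthews and Rukhin [8] with a correction by Henze and Klein; see [9].
- Learning the alternative on held-out data is the idea of universal inference [10], applied to network model selection in [11].
- The products $M_i$ are betting martingales as in [12], and the $U_i$ come from the randomized Ville inequality [13].
- The estimate $\tilde h_i$ is a Nyström extension.
- Theorem 6 uses the truncated second moment method [14].

Theorems 1–3 use the population covariance $\Gamma_{ij}$, as does [1, Theorem 2]. We do not determine the exact range of the plug-in and ratio versions in [1]; the statistic $\mathcal T$ covers those settings.

---

# Supplementary Material

## A. Eigenvector expansion and tail asymptotics

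### A.1. Technical preparations

We use the following known results. In (F2)–(F4), $S=\sum_lY_l$ is a sum of independent centered terms.

**(F1)** If $q^2\gtrsim\log n$, then for each $k$ there is $C_0$ with $\mathbb P(\|W\|>C_0q)\le n^{-k}$ [15, Theorem 5.2].

**(F2)** For real $Y_l$ and $p\ge2$, $\|S\|_{L^p}\le C\sqrt p\,(\sum\mathbb EY_l^2)^{1/2}+Cp\,(\sum\mathbb E|Y_l|^p)^{1/p}$ [16].

**(F3)** In any Euclidean space, suppose that $\|Y_l\|\le\beta$ and $\sum\mathbb E\|Y_l\|^2\le v$. With probability at least $1-2e^{-t}$, all partial sums have norm at most $C(\sqrt{vt}+\beta t)$ [16].

**(F4)** In $\mathbb R^r$, suppose that $\|Y_l\|\le\beta$ and $\frac12I\preceq\mathrm{cov}(S)\preceq2I$. Let $Z\sim N(0,\mathrm{cov}(S))$. The laws of $S$ and $Z$ differ by at most $C_r\beta$ on convex sets [17]. For each $t>0$, they can be coupled so that $\mathbb P(\|S-Z\|>t)\le C_re^{-t/(C_r\beta)}$, by [18] and Strassen's theorem.

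**(F5)** Consider a graph on $N$ nodes with independent edges, mean adjacency matrix $(p_{ab})$, and $d=N\max p_{ab}$. With probability at least $1-1/N$, the following holds. After deleting the edges at any set of at most $10N/d$ nodes, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of $(p_{ab})$, where $d'$ is the resulting maximal degree [19, Theorem 2.1].

Write $\nu=q/|d_r|$. Until the end of Section B.3, we assume Condition 1 and $\mu L\lesssim q$, which also covers Theorem 2. Thus $\mu\nu\sqrt L\to0$, and $\mu\ge\sqrt K$.

For $\mathcal S\subset[n]$, let $W^{\mathcal S}$ be $W$ with the rows and columns in $\mathcal S$ set to zero. Let $\Omega_{\mathcal S}=\{\|W^{\mathcal S}\|\le C_0q\}$ and $\Omega=\Omega_\emptyset$. These events increase with $\mathcal S$.

### A.2. Expansion of the spiked eigenvectors

**Lemma 1.** *For a deterministic unit vector $v$, $4\le p\lesssim q$, $i\in[n]$ and $s\ge0$,*
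$$\|\mathbf 1_\Omega(W^sv)_i\|_{L^p}\le2(C_1q)^s\big(\sqrt{p/n}+\|v\|_\infty\big).$$

*Proof.* Let $A_s$ be the maximum of $\|\mathbf 1_{\Omega_{\mathcal S}}((W^{\mathcal S})^sv)_i\|_{L^p}$ over all $\mathcal S$ and $i$. Fix $i\notin\mathcal S$ and put $\mathcal S'=\mathcal S\cup\{i\}$. Splitting each walk at its last visit to $i$ gives
$$((W^{\mathcal S})^sv)_i=((W^{\mathcal S})^s)_{ii}v_i+\sum_{b=0}^{s-1}((W^{\mathcal S})^{s-1-b})_{ii}\sum_{l\notin\mathcal S'}W_{il}\,((W^{\mathcal S'})^bv)_l .$$

On $\Omega_{\mathcal S}$, bound the diagonal entries by the corresponding powers of $C_0q$. Apply (F2) to the inner sum conditionally on $W^{\mathcal S'}$, using $\mathbb E|W_{il}|^p\le C\theta$. Its $L^p$ norm on $\Omega_{\mathcal S'}$ is at most $C\sqrt{p\theta}(C_0q)^b+Cpq^{2/p}A_b$.

We have $\sqrt{p\theta}=q\sqrt{p/n}$. Also $pq^{2/p}\lesssim q$, as one sees by treating $p\le\sqrt q$ and $p>\sqrt q$ separately. Hence $x_s=1+A_s(C_0q)^{-s}(\sqrt{p/n}+\|v\|_\infty)^{-1}$ satisfies $x_s\le2+C\sum_{b<s}x_b$. By induction, $x_s\le2(1+C)^s$. ∎

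Define $\xi_i=V_r^TWe_i+D_r^{-1}V_r^TW^2e_i$ and $\hat D_r=\mathrm{diag}(\hat d_1,\dots,\hat d_r)$.

**Proposition 1.** *We have $\hat V_r\hat D_r^{-1}D_r=V_r+o_P(1)$ and*
$$\max_{i\in\mathcal M}\big\|D_r\hat V_r(i)-D_r\hat D_r^{-1}\hat V_r^Th_i-\xi_i\big\|=o_P\big(\sqrt{\theta/L}\big).$$

*Proof.* Take $p=L$ in Lemma 1, so that a maximum over $\mathcal M$ costs a factor $m^{1/p}=e$ in $L^p$. Minkowski's inequality over the $K$ columns and over $s$ gives
$$Z:=\sum_{s\ge0}(2C_1q)^{-s}\max_{i\in\mathcal M}\|e_i^TW^sV\|=O_P\big(\mu\sqrt{L/n}\big).$$

Fix $k\le r$ and put $\omega=\nu^2+\nu\sqrt K/q$. On $\Omega$, the Weyl and Davis–Kahan inequalities give $|\hat d_k-d_k|\lesssim q$ and $\|\hat v_k-v_k\|\lesssim\nu$. Hence $v_k^T\hat v_k=1-O(\nu^2)$. Since $\mathbb E\|V^TWv_k\|^2\lesssim K$,
$$(\hat d_kI-D)V^T\hat v_k=V^TW\hat v_k=O_P(\sqrt K+q\nu)=O_P(\omega|d_k|).$$

The $k$th coordinate gives $\hat d_k/d_k=1+O_P(\omega)$. The other coordinates and the eigengap give $V^T\hat v_k=e_k+O_P(\omega)$. Therefore
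$$b_k:=DV^T\hat v_k/\hat d_k=V^T\hat v_k-V^TW\hat v_k/\hat d_k=e_k+O_P(\omega).$$

The eigenvalue equation reads $\hat v_k=(I-W/\hat d_k)^{-1}Vb_k$, so
$$d_k\hat v_k(i)=\frac{d_k}{\hat d_k}h_i^T\hat v_k+\sum_{s\ge1}\frac{d_k}{\hat d_k^{\,s}}\,e_i^TW^sVb_k .$$
Drop the terms with $s\ge3$, and replace $(\hat d_k,b_k)$ by $(d_k,e_k)$ for $s=1,2$. The total error is $O_P(\omega qZ)=O_P(\omega\mu\sqrt{\theta L})$. Finally, $\omega\mu L\le(\mu\nu\sqrt L)^2+\mu\nu\cdot\mu L/q\to0$. ∎

### A.3. Relative error of chi-square tails

**Lemma 2.** *Fix $r$. Let $S$ be a sum of independent centered vectors in $\mathbb R^r$ of norm at most $\beta$, and put $\phi(\lambda)=\log\mathbb Ee^{\lambda^TS}-\|\lambda\|^2/2$. Suppose that, along a sequence,*
$$R\to\infty,\qquad \beta R\to0,\qquad \mathrm{cov}(S)\to I,\qquad \sup_{\|\lambda\|\le2R}|\phi(\lambda)|=O(1).$$
*Let $\mathrm{Av}$ denote the uniform average over $\|\lambda\|=R$. Then*
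$$\mathbb P(\|S\|>R)\big/\mathbb P(\chi_r^2>R^2)=\mathrm{Av}\,e^{\phi(\lambda)}+o(1).$$

*Proof.* Let $\mathbb E_\lambda$ refer to the law tilted by $e^{\lambda^TS}$. The summands stay independent, and for $\|\lambda\|\le2R$ each has density $1+O(\beta R)$ with respect to its original law. So $S$ has tilted covariance $I+o(1)$, that is, $\nabla^2\phi=o(1)$ on this ball.

For $\|\lambda\|=R$ and $0<t\le R$, Taylor's formula gives $\|\nabla\phi(\lambda)\|\le C/t+o(1)t$. Hence $\nabla\phi(\lambda)=o(1)$, and the tilted mean is $\lambda+o(1)$.

Define $J$ by $J(\|s\|)=\mathrm{Av}\,e^{\lambda^Ts}$, and let $F(s)=\mathbf 1\{\|s\|>R\}/J(\|s\|)$. With $Z\sim N(0,I)$ and $\|\lambda\|=R$,
$$\mathbb P(\|S\|>R)=e^{R^2/2}\,\mathrm{Av}\{e^{\phi(\lambda)}\mathbb E_\lambda F(S)\},\qquad \mathbb P(\chi_r^2>R^2)=e^{R^2/2}\,\mathbb EF(\lambda+Z).$$
A cap of angular radius $1/R$ gives $J(R)\gtrsim R^{1-r}e^{R^2}$. Since $\mathbb P(\chi_r^2>R^2)\asymp R^{r-2}e^{-R^2/2}$, it suffices to prove, uniformly in $\lambda$, that
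$$\mathbb E_\lambda F(S)-\mathbb EF(\lambda+Z)=o\big(1/(RJ(R))\big).$$

The superlevel sets of $F$ are differences of balls. By (F4), replacing $S$ by a Gaussian vector with its tilted mean and covariance costs $O(\beta/J(R))$, which is small enough.

The density of that Gaussian differs from the density of $\lambda+Z$ by at most $o(1)e^{-\|s-\lambda\|^2/4}$. The surface integral of $e^{-\|s-\lambda\|^2/4}$ over any sphere is at most $C_r$. The remaining error is thus $o(1)\int_R^\infty dt/J(t)$.

The function $\log J$ is convex, with $J(0)=1$ and $\log J(R)\ge R^2/2$. Therefore $J(t)\ge J(R)e^{R(t-R)/2}$ for $t\ge R$, and the integral is at most $2/(RJ(R))$. ∎

## B. Proofs of Theorems 1–3

### B.1. Proof of Theorem 1

For part (a), we show that the number of pairs above the threshold is asymptotically Poisson. Condition on $\mathcal P$, and put $Y_{ij}=\|\Gamma_{ij}^{-1/2}(\xi_i-\xi_j)\|$. Proposition 1 and $\zeta\ll L^{-1/2}$ give
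$$\sqrt T=\max_{\{i,j\}\in\mathcal P}Y_{ij}+o_P(L^{-1/2}). \tag{3}$$

Fix $x\in\mathbb R$ and $k\ge1$, and let $R^2=b_m+2x$. Then $\frac m2\mathbb P(\chi_r^2>R^2)\to e^{-x}$, and this remains true if $R$ changes by $o(L^{-1/2})$. Take any $k$ distinct pairs of $\mathcal P$, with node set $\mathcal S$. All estimates below are uniform in this choice. By (F1), choose $C_0$ so that $\mathbb P(\Omega^c)\le n^{-k-1}$.

*Step 1: decoupling.* Let $B=W^{\mathcal S}V_rD_r^{-1}$. Because $|W_{il}|\le W_{il}^2+h_{il}$, the rows of $W$ have $\ell_1$ norm $O(q^2)$ on $\Omega$. The same holds for $W^{\mathcal S}$ on $\Omega_{\mathcal S}$. Thus, on $\Omega_{\mathcal S}$,
$$\|B\|_F\lesssim\nu,\qquad \max_l\|B(l)\|\lesssim\mu\nu\sqrt\theta. \tag{4}$$

On $\Omega$, for $i\in\mathcal S$ and $a\le r$, the same $\ell_1$ bound gives
$$(W^2v_a)_i=\sum_{l\notin\mathcal S}W_{il}(W^{\mathcal S}v_a)_l+O(q^2\mu/\sqrt n).$$
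Also $(Wv_a)_i=\sum_{l\notin\mathcal S}W_{il}v_a(l)+O(\mu/\sqrt n)$. Hence, on $\Omega$, each chosen pair satisfies $Y_{ij}=\|S_{ij}\|+O(\beta)$, where $\beta=\mu/q+\mu\nu=o(L^{-1/2})$ and
$$S_{ij}=\sum_{l\notin\mathcal S}(W_{il}-W_{jl})a_l,\qquad a_l=\Gamma_{ij}^{-1/2}\{V_r(l)+B(l)\}.$$
Given $W^{\mathcal S}$, the $k$ vectors $S_{ij}$ are independent. On $\Omega_{\mathcal S}$, each is a sum of independent centered terms of norm $O(\beta)$.

*Step 2: covariance.* We have
$$\sum_{l\notin\mathcal S}(\sigma_{il}^2+\sigma_{jl}^2)V_r(l)V_r(l)^T=\Gamma_{ij}+O(\theta\mu^2/n).$$
The corresponding sum of $B(l)B(l)^T$ is $O(\theta\nu^2)$.

The entries of the cross term have the form $\theta z^TW^{\mathcal S}v_a/d_a$, where $z$ is deterministic, $\|z\|\lesssim1$ and $\|z\|_\infty\lesssim\mu/\sqrt n$. By (F3), they are $O(\theta\sqrt L/|d_r|)$ outside an event of probability $O(m^{-k-1})$ determined by $W^{\mathcal S}$.

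Each of $\mu^2/n$, $\nu^2$ and $\sqrt L/|d_r|=\nu\sqrt L/q$ is $o(1/L)$. On the resulting good event, the conditional covariance of $S_{ij}$ is therefore $I+o(1/L)$.

*Step 3: higher cumulants.* Let $\|\lambda\|\le3R$. Then $\max_l|\lambda^Ta_l|=o(1)$ and $\sum_l(\lambda^Ta_l)^2\lesssim L/\theta$. By (4),
$$\theta\sum_l(\lambda^Ta_l)^4\lesssim\mu^2L^2/q^2+\mu^2\nu^4L^2=\mu^2L^2/q^2+o(1). \tag{5}$$

The third cumulant of $W_{il}-W_{jl}$ is at most $|h_{il}-h_{jl}|$ in modulus. By Cauchy–Schwarz, the cubic term of the cumulant generating function is $o(\zeta\sqrt L)=o(1)$. The fourth and fifth derivatives of the cumulant generating function of $W_{il}-W_{jl}$ are $O(\theta)$ on $[-1,1]$. So, with $\kappa_{4,l}$ its fourth cumulant,
$$\phi(\lambda)=\frac1{24}\sum_{l\notin\mathcal S}\kappa_{4,l}(\lambda^Ta_l)^4+o(1). \tag{6}$$

*Step 4: conclusion.* If $\mu L\ll q$, then (5) and (6) give $\phi=o(1)$. Apply Lemma 2 conditionally, at the radii $R\pm O(\beta)$. This gives
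$$\mathbb P(Y_{ij}>R\text{ for all }k\text{ pairs})=\{1+o(1)\}(2e^{-x}/m)^k+O(m^{-k-1}).$$
The $k$th factorial moment of the number of exceedances thus tends to $e^{-kx}$. That number converges to a Poisson variable with mean $e^{-x}$. Together with (3) and the continuity of $\mathcal G$, this proves (a).

*Part (b).* By (F3) for the first term of $\xi_i$ and Lemma 1 for the second, $\max_{i\in\mathcal M}\|\xi_i\|=O_P(\sqrt{\theta L})$.

Let $\Delta\ge c\sqrt\theta\zeta$ be the diameter of the points $V_r^Th_i$, $i\in\mathcal M$. With probability tending to one, $\mathcal P$ contains a pair at distance at least $\Delta/3$. This is [1, Lemma 1], and we recall the reason. Consider the balls of radius $\Delta/3$ about two points at distance $\Delta$. If one holds at most $m^{2/3}$ points, its center is matched outside it with probability tending to one. Otherwise some pair joins the two balls with probability at least $1-(1-m^{-1/3})^{m^{2/3}/2}$.

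Proposition 1 now gives $\sqrt T\ge c'\zeta-o_P(\zeta)-O_P(\sqrt L)$. Hence $T/L\to\infty$ in probability. ∎

### B.2. Proof of Theorem 2

Here $\theta\to0$, $d_1=3q^2/4$ and $d_2=q^2/4$. The rows of $V$ are $x_1=(1,1)^T/\sqrt n$ and $x_2=(1,-1)^T/\sqrt n$.

For $i,j\in\mathcal M$, the second and the fourth cumulants of $W_{il}-W_{jl}$, summed over $l$ in community $b$, both equal $\{1+o(1)\}n_b$. Here $n_1=q^2$ and $n_2=q^2/2$. Hence $\Gamma_{ij}=\sum_bn_bx_bx_b^T+o(\theta)$, and Condition 1 holds. Moreover, the vectors $\sqrt{n_b}\,\Gamma_{ij}^{-1/2}x_b$ converge to an orthonormal basis.

Steps 1–3 above apply. The contribution of $B$ to (6) is $o(1)$, by (4) and Hölder's inequality. In the limiting basis, for $\lambda=R(\cos\varphi,\sin\varphi)$ and $R^2\sim2L$,
$$\phi(\lambda)=\frac{R^4}{24}\Big(\frac{\cos^4\varphi}{n_1}+\frac{\sin^4\varphi}{n_2}\Big)+o(1)\to\frac{\tau^2}6(\cos^4\varphi+2\sin^4\varphi).$$
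By Lemma 2, Step 4 holds with $e^{-x}$ replaced by $A_\tau e^{-x}$. ∎

### B.3. Proof of Theorem 3

We couple the rows with a Gaussian sample. The vectors $\xi_i^0=\sum_{l\notin\mathcal M}W_{il}V_r(l)$, $i\in\mathcal M$, are independent. Lemma 1 and (F3) give
$$\max_{i\in\mathcal M}\|\xi_i-\xi_i^0\|=\sqrt\theta\,O_P\{\nu(\sqrt L+\mu)+\mu L/q\}+o_P(\sqrt{\theta/L})=o_P(\sqrt{\theta/L}).$$

Let $\Sigma_i=\mathrm{cov}(\xi_i^0)$, and let $\Sigma$ be any one of these matrices. Then
$$\|\Sigma_i-\Sigma_j\|\le\sum_l|h_{il}-h_{jl}|\,\|V_r(l)\|^2\lesssim\theta\zeta\mu/q=o(\theta/L).$$
Consequently $\Gamma_{ij}=2\Sigma+o(\theta/L)$.

Apply the coupling in (F4) to each $\Sigma_i^{-1/2}\xi_i^0$, with $\beta\lesssim\mu/q$ and $t=C\mu L/q=o(L^{-1/2})$. A union bound yields independent standard Gaussian vectors $Z_i$ with $\max_i\|\Sigma^{-1/2}\xi_i^0-Z_i\|=o_P(L^{-1/2})$. By Proposition 1,
$$T^{\rm all}=\tfrac12\Delta_m^2+o_P(1),\qquad \Delta_m=\max_{i,j}\|Z_i-Z_j\|.$$
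By [9, Example 2.1], $\sqrt{2L}\,\Delta_m-2L-b_m^{\rm all}/2$ converges in law to $\mathcal G$. Solving for $\Delta_m$ and squaring gives the result. ∎

## C. Proofs of Theorems 4–6

Write $p_i=h_i/N_i$ and $\bar p=\bar h/\langle\mathbf 1,\bar h\rangle$.

**Lemma 3.** *Under Condition 2, $\rho\asymp\eta\asymp\theta^{-1/2}q^2\max_{i,j\in\mathcal M}\|p_i-p_j\|$, and $\rho\lesssim q$.*

*Proof.* Let $p$ be a convex combination of the $p_j$, $j\in\mathcal M$, so that $\|p\|\lesssim n^{-1/2}$. If $h_i=ap+b$, then $N_i(p_i-p)=b-\langle\mathbf 1,b\rangle p$, which has norm $O(\|b\|)$. Hence $\min_a\|h_i-ap\|\asymp q^2\|p_i-p\|$.

Apply this with $p=p_j$ and with $p=\bar p$. The first claim follows because $s_{il}\asymp\theta$ and $\max_i\|p_i-\bar p\|\asymp\max_{i,j}\|p_i-p_j\|$. Taking $a=0$ in (2) gives the second. ∎

### C.1. Proof of Theorem 4

We compare $M_i$ pathwise with $M_i^*(t)=\prod_{t_l\le t}(1+u_{il}W_{il})$. Let $\mathcal T^*$ be defined as $\mathcal T$, with $M_i^*$ in place of $M_i$. In this proof, vectors are restricted to $\mathcal J$.

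By Chebyshev's inequality, with probability tending to one,
$$|\mathcal A|\sim\epsilon n,\quad|\mathcal R|\sim\epsilon m,\quad|\mathcal I|\sim m,\quad\hat\theta\sim\bar\theta,$$
and then $\delta\to0$. Condition on the split and on the edges touching $\mathcal A$, and assume these relations. The vectors $f_i$ are now fixed. Together with $f_0=\mathbf 1\sqrt L/q$, they satisfy $\|f\|^2\lesssim L/\theta$ and $\|f\|_\infty\le1$. Let $g$ be the average of $h_j$ over $j\in\mathcal R$, which is the mean of $y$.

*Step 1: concentration.* With probability $1-O(1/m)$, for all $i\in\mathcal I$ and $f\in\{f_0,f_i\}$,
$$\sup_t\Big|\sum_{t_l\le t}f_l(y_l-g_l)\Big|+\|f\circ(y-g)\|\lesssim m^{-1/3}, \tag{7}$$
$$\sup_t\Big|\sum_lf_lg_l(\mathbf 1\{t_l\le t\}-t)\Big|\lesssim L\sqrt\theta, \tag{8}$$
$$\|f\circ W_i\|^2\lesssim L,\qquad|\langle\mathbf 1,W_i\rangle|\lesssim q\sqrt L. \tag{9}$$

For (7), condition on $(t_l)$ and apply (F3) to the terms $f_lW_{jl}/|\mathcal R|$ and $f_lW_{jl}e_l/|\mathcal R|$. Their total variance is $O(L/|\mathcal R|)$, so the bound is $O(L/\sqrt{\epsilon m})$.

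The supremum in (8) has mean $O(\|f\circ g\|)$, by symmetrization and Lévy's inequality. It has bounded differences $|f_lg_l|$, and $\|f\circ g\|\lesssim\sqrt{\theta L}$. McDiarmid's inequality gives (8). The bounds (9) follow from (F3).

By (7) and Condition 2, $\langle f_0,y\rangle\asymp q\sqrt L$ and $|\langle f_i,y\rangle|\lesssim q\sqrt L$. Thus $u_i=f_i-c_if_0$ with $|c_i|\le C$. It follows that (7)–(9) also hold for $f=u_i$, and
$$\|u_i\|^2\lesssim L/\theta,\quad\|u_i\|_\infty\le2\delta,\quad\langle u_i,y\rangle=0,\quad|\langle u_i,g\rangle|\lesssim m^{-1/3}. \tag{10}$$

*Step 2: comparison.* Let $a_i=N_i|\mathcal R|/\sum_{j\in\mathcal R}N_j\asymp1$ and $\varepsilon_i=a_ig-h_i$. The vector $a_ig/N_i$ is a convex combination of the $p_j$. So Lemma 3 gives $\|\varepsilon_i\|\lesssim\sqrt\theta\rho$, and clearly $\|\varepsilon_i\|_\infty\lesssim\theta$. Therefore
$$\hat a_i-a_i=\frac{\langle\mathbf 1,\,W_i-\varepsilon_i-a_i(y-g)\rangle}{\langle\mathbf 1,y\rangle}=O\Big(\frac{\sqrt L+\rho}q\Big)=O(1).$$

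Decompose
$$\Delta_i:=\hat a_iy-h_i=\hat a_i(y-g)+(\hat a_i-a_i)g+\varepsilon_i .$$
By (7), (8) and (10),
$$\sup_t\Big|\sum_{t_l\le t}u_{il}\Delta_{il}\Big|\lesssim m^{-1/3}+\frac{(\sqrt L+\rho)L}{\sqrt n}+\rho\sqrt L\lesssim o(1)+\rho\sqrt L, \tag{11}$$
and
$$\|u_i\circ\Delta_i\|\lesssim m^{-1/3}+(\sqrt L+\rho)\sqrt{L/n}+\|u_i\circ\varepsilon_i\|.$$

The last norm is $O(\delta\rho)$. Its square is also at most $\|u_i\|_\infty\|\varepsilon_i\|_\infty\|u_i\|\|\varepsilon_i\|\lesssim\delta\rho\sqrt L$. Since $\rho\lesssim\sqrt n$, we obtain
$$\sqrt L\,\|u_i\circ\Delta_i\|+\|u_i\circ\Delta_i\|^2=o(1+\rho\sqrt L).$$

For $|a|,|b|\le\frac14$, we have $|\log(1+a-b)-\log(1+a)+b|\le C(|ab|+b^2)$. Apply this with $a=u_{il}W_{il}$ and $b=u_{il}\Delta_{il}$, both of which are $O(\delta)$. By Cauchy–Schwarz and (9), uniformly in $i$ and $t$,
$$\log M_i(t)=\log M_i^*(t)-\sum_{t_l\le t}u_{il}\Delta_{il}+o(1+\rho\sqrt L). \tag{12}$$
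Together with (11), this proves the stated bound on $|\mathcal T-\mathcal T^*|$.

*Step 3: the law of $\mathcal T^*$.* Condition further on $(t_l)$ and on the edges touching $\mathcal R$. This fixes every $u_i$ and leaves the edges inside $\mathcal J$ independent.

Fix $k$ and a set $\mathcal S\subset\mathcal I$ of size $k$. For $i\in\mathcal S$, remove from $M_i^*$ the factors with $l\in\mathcal S$. This changes $\log M_i^*$ by $O(k\delta)$. It leaves $k$ independent positive martingales, each starting at one and growing by a factor of at most $1+2\delta$ per step.

For such a martingale $M$ and a level $A>1$, let $t^*$ be the first time at which $M\ge A$. Put $Z=\max\{\sup_tM(t),M(1)/U\}$. Integrating over $U$ gives
$$A\,\mathbb P(Z\ge A)=A\,\mathbb P(t^*\le1)+\mathbb E[M(1);t^*>1].$$
Optional stopping gives $1=\mathbb E[M(t^*);t^*\le1]+\mathbb E[M(1);t^*>1]$. Since $A\le M(t^*)\le(1+2\delta)A$,
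$$(1+2\delta)^{-1}\le A\,\mathbb P(Z\ge A)\le1 .$$

Hence all $k$ nodes exceed the level $|\mathcal I|e^x$ with probability $\{1+o(1)\}(|\mathcal I|e^x)^{-k}$. By factorial moments, the number of exceedances is asymptotically Poisson with mean $e^{-x}$. So $\mathcal T^*$ converges in law to $\mathcal G$. ∎

### C.2. Proof of Theorem 5

We show that the weights of the worst node are close to the optimal ones. Let $i$ and $a$ attain (2). Then $i\in\mathcal I$ with probability tending to one, and $|a|\lesssim1$. Write $s=s_i$ and
$$b=h_i-a\bar h,\qquad z=b/\sqrt s,\qquad f^*=\sqrt{2L}\,z/(\rho\sqrt s).$$
Then $\|z\|=\rho$, and the normal equation for $a$ gives
$$\langle f^*,\bar h\rangle=0,\qquad\langle f^*,b\rangle=\rho\sqrt{2L},\qquad\sum_ls_lf_l^{*2}=2L. \tag{13}$$

The leverages satisfy $\|V(l)\|^2=\vartheta_l^2\pi_l^T(\Pi^T\Theta^2\Pi)^{-1}\pi_l\lesssim K/n$. Since $b$ and $\bar h$ lie in the range of $V$,
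$$\|x\|_\infty\lesssim\sqrt{K/n}\,\|x\|\quad\text{for }x\in\{b,\bar h,z,f^*\}. \tag{14}$$
We pad vectors on $\mathcal J$ with zeros. By Markov's inequality, restricting a deterministic vector $x$ to $\mathcal J$ changes it by $O_P(\sqrt\epsilon\|x\|)$.

*Step 1: the pilot estimates.* We claim that, on $\mathcal J$,
$$\|\tilde h_i-h_i\|+\|\tilde g-g\|=O_P(\sqrt{K\theta}/\epsilon)=o_P(\sqrt\theta\rho). \tag{15}$$
The last equality follows from $\rho^2\gg K\sqrt L$.

Let $V_{\mathcal A}$ consist of the rows of $V$ in $\mathcal A$. We have $\mathbb E\|V_{\mathcal A}^TV_{\mathcal A}-\epsilon I\|_F^2\lesssim\epsilon K^2/n\ll\epsilon^2$. So $V_{\mathcal A}^TV_{\mathcal A}\succeq\epsilon I/2$ with probability tending to one. Put $Q=V(V_{\mathcal A}^TV_{\mathcal A})^{-1}V_{\mathcal A}^T$ and $H'=H_{\mathcal A\mathcal A}$. Then
$$H=QH'Q^T,\quad H_{\cdot\mathcal A}=QH',\quad\|Q\|^2\le2/\epsilon,\quad\|Q(l)\|^2\lesssim K/(\epsilon n).$$

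Expected degrees inside $\mathcal A$ are $O(\epsilon q^2)$. By Chernoff's bound, a given anchor has degree above $c\sqrt\epsilon q^2$ with probability at most $e^{-c'\sqrt\epsilon q^2}=o(q^{-2})$. So, with probability tending to one, at most $|\mathcal A|/q^2$ anchors are trimmed. Then (F5) gives $\|E\|\lesssim\epsilon^{1/4}q$ for $E=\tilde X-H'$, and thus $\|E\|\le\hat q$. Consequently,
$$\mathrm{rank}\,G\le K,\quad\|G\|\le1/\hat q,\quad\|H'G\|\le2,\quad\|H'GH'-H'\|\le5\hat q .$$
The first bound is Weyl's inequality. The last two follow by substituting $H'=\tilde X-E$ and using $\|\tilde XG\|\le1$ and $\|\tilde XG\tilde X-\tilde X\|\le\hat q$.

Let $w$ be $e_i$ or the uniform probability vector on $\mathcal R$, and put $x=X_{\mathcal A\cdot}w$. Then
$$X_{\mathcal J\mathcal A}Gx-H_{\mathcal J\cdot}w=W_{\mathcal J\mathcal A}Gx+Q_{\mathcal J}H'GW_{\mathcal A\cdot}w+Q_{\mathcal J}(H'GH'-H')Q^Tw .$$
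Given the split, $W_{\mathcal A\cdot}w$ is independent of $G$ and has independent centered entries of variance $O(\theta)$. We bound the three terms.

- Since $\|Q^Tw\|^2\lesssim K/(\epsilon n)$, the third term is $O(\sqrt{K\theta}/\epsilon)$.
- The second term is $O_P(\sqrt\theta\|QH'G\|_F)=O_P(\sqrt{K\theta/\epsilon})$.
- For the first term, $\|Gx\|\le2\|Q^Tw\|+O_P(\sqrt{K\theta}/q)=O_P(\sqrt{K/(\epsilon n)})$. The rows of $W_{\mathcal J\mathcal A}$ other than row $i$ are independent of $Gx$, and row $i$ has norm $O_P(q)$. So this term is $O_P(q\|Gx\|)=O_P(\sqrt{K\theta/\epsilon})$.

This proves (15).

*Step 2: the weights.* The vectors $h_j-N_j\bar p$, $j\in\mathcal M$, sum to zero and have norms $O(\sqrt\theta\rho)$. Their average over the random set $\mathcal R$ is therefore $O_P(\sqrt\theta\rho/\sqrt{\epsilon m})$. Thus, on $\mathcal J$, for some $a_0\asymp1$ and $a_1=a/a_0$,
$$g=a_0\bar h+o_P(\sqrt\theta\rho),\qquad h_i=a_1g+b+o_P(\sqrt\theta\rho). \tag{16}$$

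Write $\tilde s=\tilde s_i$. Its entries are at least $c\theta$, and
$$|\tilde s_l^{-1/2}-s_l^{-1/2}|\lesssim\theta^{-3/2}\big(|\tilde h_{il}-h_{il}|+|\hat\theta-\bar\theta|\big).$$
Combine this with (14), (15) and $K/(\epsilon q)\to0$. For $x\in\{b,\bar h,z\}$, we get
$$x/\sqrt{\tilde s}=x/\sqrt s+o_P(\|x\|/\sqrt\theta). \tag{17}$$
By (15)–(17),
$$\tilde h_i/\sqrt{\tilde s}=a_1\tilde g/\sqrt{\tilde s}+z+o_P(\rho),\qquad\tilde g/\sqrt{\tilde s}=a_0\bar h/\sqrt s+o_P(q).$$

The vector $\bar h/\sqrt s$ has norm of order $q$ and is orthogonal to $z$. Hence $\tilde z_i=z+o_P(\rho)$. By (17), the weight vector before clipping is $f^*+o_P(\sqrt{L/\theta})$.

By (14) and $K\sqrt L\ll q$, we have $\|f^*\|_\infty\lesssim\sqrt{KL}/q\ll\delta$. Clipping is then a contraction that fixes $f^*$, so $f_i=f^*+o_P(\sqrt{L/\theta})$. Now (7), (13) and (16) give $\langle f_i,y\rangle=o_P(q\sqrt L)$. Therefore
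$$u_i=f^*+o_P(\sqrt{L/\theta}). \tag{18}$$

*Step 3: growth of the martingale.* By (10), (13), (16) and (18),
$$-\langle u_i,\Delta_i\rangle=\langle u_i,h_i\rangle=\{1+o_P(1)\}\rho\sqrt{2L}.$$
Since $|u_{il}W_{il}|\le2\delta$,
$$\log M_i^*(1)\ge\langle u_i,W_i\rangle-\{\tfrac12+o(1)\}\|u_i\circ W_i\|^2 .$$

Condition on the split and on the edges touching $\mathcal A\cup\mathcal R$. The first term is $O_P(\sqrt L)$. The variable $\|u_i\circ W_i\|^2$ has variance $O(L)$, and its mean is at most $\sum_ls_lu_{il}^2+o(1)=2L+o_P(L)$. So $\log M_i^*(1)\ge-L-o_P(L)$. The theorem follows from (12) at $t=1$ and $\mathcal T\ge\log M_i(1)-L$. ∎

### C.3. Proof of Theorem 6

We first give a criterion for undetectability. Suppose that $\mathbb P_i$ changes only row and column $i$ of $H$, by a vector $b_i$. Suppose also that, uniformly in $i\in\mathcal M$,
$$\max_l|b_{il}|/\sigma_{il}^2\to0,\qquad\sum_lb_{il}^2/\sigma_{il}^2\le(2-\gamma)L+o(L). \tag{19}$$

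The likelihood ratio is $\Lambda_i=\prod_l(1+b_{il}W_{il}/\sigma_{il}^2)$, where $W$ is centered at the null mean and $l=i$ is omitted if there are no loops. Under $\mathbb P_i$, the variable $W_{il}$ has mean $b_{il}$ and second moment $\{1+o(1)\}\sigma_{il}^2$. A Taylor expansion shows that $\log\Lambda_i$ has mean at most $(1-\gamma/2+o(1))L$ and variance $O(L)$.

Put $\Lambda_i'=\Lambda_i\mathbf 1\{\Lambda_i\le m^{1-\gamma/4}\}$. Then $\mathbb E_0\Lambda_i'\to1$ by Chebyshev's inequality, and $\mathbb E_0\Lambda_i'^2\le m^{1-\gamma/4}$. For $i\ne j$, the two products share only one edge, so
$$\mathbb E_0\Lambda_i'\Lambda_j'\le\mathbb E_0\Lambda_i\Lambda_j=1+b_{ij}b_{ji}/\sigma_{ij}^2=1+o(1).$$
Thus $m^{-1}\sum_i\Lambda_i'\to1$ in $L^2(\mathbb P_0)$, and $m^{-1}\sum_i\Lambda_i\to1$ in $L^1(\mathbb P_0)$. The mixture $m^{-1}\sum_i\mathbb P_i$ is therefore within $o(1)$ of $\mathbb P_0$ in total variation, which implies undetectability.

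*Part (a).* For each $i\in\mathcal M$, choose $b\in\mathrm{span}(v_1,v_2)$ with
$$\sum_lb_l\bar h_l/\sigma_{il}^2=0,\qquad\sum_lb_l^2/\sigma_{il}^2=(2-\gamma)L .$$
Then $\|b\|\lesssim\sqrt{\theta L}$, and the leverage bound gives $\|b\|_\infty\lesssim\theta\sqrt L/q=o(\theta)$.

Write $b=Hx$ with $\|x\|\le\|b\|/|d_2|$, and let $w=\Pi^T\Theta x$. Then $\|w\|\lesssim q\sqrt{\theta L}/|d_2|=o(\sqrt\theta)$. So $\vartheta_i\pi_0+w$ has positive entries, and it equals $\vartheta_i'\pi_i'$ for a probability vector $\pi_i'$ and some $\vartheta_i'\sim\vartheta_i$.

Let $\mathbb P_i$ use these parameters at node $i$. Then $b_{il}=b_l$ for $l\ne i$, and the diagonal entry changes by $2b_i+x^Tb=o(\theta)$, where $b_i$ is here the $i$th coordinate of $b$. Hence all edge probabilities stay in $[0,1]$, and (19) holds.

It remains to evaluate $\rho$ under $\mathbb P_i$. Off coordinate $i$, the new row is $h_i+b$, the new group average is $\bar h+b/m$, and the new weights are $\{1+o(1)\}\sigma_{il}^2$. The vector $h_i$ is proportional to $\bar h$, which is orthogonal to $b$ in the weighted inner product. The minimizing $a$ in (2) is bounded, so a single coordinate contributes $O(\theta)$. Therefore $\rho^2\ge(2-\gamma-o(1))L$.

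*Part (b).* Let $\mathbb P_i$ set $\pi_i=(1-t,t)^T$ with $t=2c_{2n}$. The matrix $(\pi_i,e_1)$ has determinant of modulus $t$ and norm at most $\sqrt2$. Its smallest singular value thus exceeds $c_{2n}$, so $H_a$ holds.

Here $\sigma_{il}^2\asymp\theta$ and $|b_{il}|\lesssim\theta\lambda t=o(\theta)$. Also $d_2=q^2\lambda/4$ and $\lambda_2(P)=\lambda/2$. Hence
$$\sum_lb_{il}^2/\sigma_{il}^2\lesssim q^2\lambda^2t^2\asymp c_{2n}^2d_2\lambda_2(P).$$
For $c$ small enough, (19) holds with $\gamma=1$. ∎
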